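# The exact price of weak average smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke, Kontorovich and Kornowski bounded the sample complexity of learning average-Hölder functions from above and from below by covering numbers of the domain. Their upper bound has an extra $\log(1/\varepsilon)$ inside the covering radius. We show that for the weak average, neither radius can be improved beyond a constant.

We determine the realizable minimax risk, up to universal constants, in every totally bounded metric space. For the strong average it is the largest term of a sequence built from entropy numbers. For the weak average on any convex domain it is the sum of that sequence. In dimension $d$ the ratio is of order $\min\{d/\beta,\log(1/\varepsilon)\}$. On a domain of Lipschitz curves the two sample complexities are $e^{\Theta(1/\varepsilon)}$ and $e^{\Theta(\log(1/\varepsilon)/\varepsilon)}$. On the other hand, every infinite compact space has the same covering numbers as one on which the two risks are of the same order, so covering numbers cannot characterize the weak class. We also find the exact leading constants in high dimension.

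## 1 Introduction

The cost of learning a smooth function is usually read off the covering numbers of its domain. This remains possible when the function is smooth only on average, in the sense of Ashlagi et al. (2021). Their notion comes in two versions. The *strong* one bounds the expected local slope by $L$. The *weak* one asks only that the slope reach $t$ with probability at most $L/t$, for every $t>0$.

Hanneke et al. (2023), henceforth HKK, treated both versions for every Hölder exponent $\beta\in(0,1]$. Up to constants and logarithmic factors in front, their Theorems 5 and 2 place the realizable sample complexity of both classes between
$$
\frac1\varepsilon\,\mathcal N_\Omega\!\left(\Big(\frac{\varepsilon}{L}\Big)^{1/\beta}\right)
\qquad\text{and}\qquad
\frac1\varepsilon\,\mathcal N_\Omega\!\left(\Big(\frac{\varepsilon}{256L\log(1/\varepsilon)}\Big)^{1/\beta}\right). \tag{1}
$$
In fixed dimension these differ by a polylogarithmic factor. That factor grows exponentially with the dimension, however, and in infinite dimension the two sides need not be polynomially related.

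One might expect the logarithm in (1) to be an artifact of the proof, and the two averages to be equally hard to learn. We show that both expectations are false.

**Our contributions.**

- **Minimax risk in every space (Theorem 1).** We determine the risk of the weak class up to a universal constant. It is a sum of nearest-neighbor distances, discounted by rank.
- **Lower bound on convex domains (Theorem 2).** On every convex set, this risk is of the order of an entropy sum. Consequently, the radius on the right of (1) is optimal.
- **Bracketing lower bound (Theorem 3).** The same logarithm appears in the bracketing bound of HKK, where it is necessary already in fixed dimension.
- **Insufficiency of covering numbers (Theorem 4).** Two spaces with identical covering numbers can realize the two radii in (1).
- **Sharp constants (Theorem 5).** In a high-dimensional regime where the strong risk tends to $\alpha/2$, the weak risk tends to $\frac\alpha2\ln\frac e\alpha$. This matches an upper bound valid in all spaces.
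- **Examples (Section 7).** We compute both risks on finite-dimensional balls, with constants independent of the dimension, and on a space of curves.

### 1.1 Related work.

The closest work is HKK. Their lower bound uses one packing and one distant heavy point, while their bracketing bound sorts points into dyadic slope levels. Our lower bounds combine these ideas by making all the levels hard simultaneously. Whether this can be done depends on geometry that covering numbers do not record. Hanneke et al. (2024) proved agnostic uniform convergence for both classes, with the same logarithm in the radius.

Elperin and Kontorovich (2025) separated the two averages on the real line, by means of bounded variation and the fat-shattering dimension. That does not separate the learning rates, and Claim 6 shows that on an interval they are of the same order. We know of no earlier separation of the realizable sample complexities.

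The optimal scale for learning a fixed real-valued class was studied by Bartlett and Long (1998), Aiyer et al. (2026) and Alon et al. (2026). Our classes depend on the unknown marginal, so those results do not apply directly.

We use several standard tools: the nearest-neighbor rule and its covering analysis (Cover and Hart, 1967; Kulkarni and Posner, 1995), leave-one-out symmetrization (Haussler et al., 1994), random labels (Ehrenfeucht et al., 1989), and the extension formula of McShane (1934). The gap between a maximum and a sum is analogous to the gap between the Sudakov and Dudley bounds for Gaussian processes (Talagrand, 2014).

## 2 Preliminaries.

**Setting.** Throughout, $(\Omega,\rho)$ is a totally bounded metric space, $\beta\in(0,1]$, $L>0$ and $n\ge2$. A learner sees $(X_i,f(X_i))_{i=1}^n$, where $f:\Omega\to[0,1]$ and the $X_i$ are drawn independently from a Borel probability measure $\mu$. It returns a function $\widehat f$, and its risk is $\mathbb E\|\widehat f-f\|_{L_1(\mu)}$. Functions and their slopes are assumed measurable. We write $a\asymp b$ when $a/b$ lies between two positive universal constants.

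**Metric notions.** The function $\rho_\beta:=\rho^\beta$ is a metric, whose diameter we denote by $\Delta$. Let $\mathcal N_\Omega(t)$ be the least number of closed $\rho$-balls of radius $t$, centered in $\Omega$, that cover $\Omega$. Let $\mathcal P_\Omega(t)$ be the largest number of points with pairwise $\rho$-distances greater than $t$. The *entropy numbers* of $\rho_\beta$ are
$$
e_k:=\inf\{t^\beta:\ \mathcal N_\Omega(t)\le2^k\},\qquad k=0,1,\dots
$$
They are nonincreasing, and $e_0\le\Delta\le2e_0$. We use two elementary facts, with distances measured in $\rho_\beta$.

- **(E1)** At most $2^k$ points can be pairwise more than $2e_k$ apart.
- **(E2)** There are $\mathcal N_\Omega(s^{1/\beta})$ points pairwise more than $s$ apart. In particular, if $e_k>0$, there are more than $2^k$ points pairwise more than $e_k/2$ apart.

The first follows from the pigeonhole principle. The second holds because a maximal packing is a cover.

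**Bracketing.** An $\varepsilon$-bracket is a set $\{f:l\le f\le u\}$ with $\|u-l\|_{L_1(\mu)}\le\varepsilon$. The least number of these that cover $\mathcal F$ is denoted $\mathcal N_{[\,]}(\mathcal F,L_1(\mu),\varepsilon)$.

### 2.1 Average smoothness.

The slope of $f$ at $x$ is $\Lambda_f(x):=\sup_{y\ne x}|f(x)-f(y)|/\rho_\beta(x,y)$. The strong and weak classes are
$$
\overline{\mathcal H}_L(\mu):=\{f:\ \mathbb E_\mu\Lambda_f\le L\},\qquad
\widetilde{\mathcal H}_L(\mu):=\{f:\ \mu(\Lambda_f\ge t)\le L/t\ \text{ for all }t>0\}.
$$
Let $\overline R_n$ and $\widetilde R_n$ be their minimax risks: the infimum over learners of the supremum of the risk over all $\mu$ and all $f$ in the corresponding class. Markov's inequality gives $\overline R_n\le\widetilde R_n$. The *sample complexity* at accuracy $\varepsilon$ is the least $n$ for which the minimax risk is at most $\varepsilon$.

Several results assume $Le_0\ge1$. Up to a constant, this says that an $L$-Hölder function can take both values $0$ and $1$. The lower bound of HKK makes a similar assumption.

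## 3 Minimax risk

For a sequence $x_1,\dots,x_n\in\Omega$, with repetitions allowed, let
$$
b_i:=\min\left\{\frac1n,\ \min_{j\ne i}\frac{L\,\rho(x_i,x_j)^\beta}{\max\{i,j\}}\right\},
\qquad\text{and set}\qquad
\Phi_n:=\sup_{x_1,\dots,x_n}\ \sum_{i=1}^n b_i .
$$
This quantity involves neither measures nor functions, and it determines the weak risk.

**Theorem 1.** *For every $\Omega,\beta,L$ and $n$,*
$$
\tfrac18\,\Phi_n\ \le\ \widetilde R_n\ \le\ 25\,\Phi_n .
$$
*The upper bound is attained by the nearest-neighbor rule trained on $n-1$ of the examples.*

The idea is that the $j$-th largest slope in a sample is at most about $Ln/j$. An error at one point forces a slope at every other point, and so every pair of points limits that error. The proof is in Section 8.2.

To compare Theorem 1 with covering numbers, let $K:=\lfloor\log_2n\rfloor$ and
$$
T_k:=\min\Big\{\frac{2^k}{n},\,Le_k\Big\},\qquad
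M_n:=\max_{0\le k\le K}T_k,\qquad
\Sigma_n:=\sum_{k=0}^KT_k .
$$

**Proposition 1.** *If $Le_0\ge1$, then $M_n/128\le\overline R_n\le4M_n$ and $\widetilde R_n\le150\,\Sigma_n$.*

The statement about $\overline R_n$ is included as a baseline. Its lower bound is the argument of HKK, and its upper bound is a routine nearest-neighbor estimate. Note that
$$
M_n\le\varepsilon\quad\text{whenever}\quad n\ge\mathcal N_\Omega\big((\varepsilon/L)^{1/\beta}\big)/\varepsilon , \tag{2}
$$
so the left side of (1) is correct for the strong class.

The weak risk thus lies between $M_n$ and $\Sigma_n$, up to constants. The next two sections show that both extremes occur.

## 4 Lower bounds

In this section $\Omega$ is a convex subset of a normed space of any dimension, and $\rho$ is induced by the norm.

**Theorem 2.** *If $\Omega$ is convex and $Le_0\ge1$, then $\widetilde R_n\ge\Sigma_n/1280$. Consequently,*
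$$
\overline R_n\asymp\max_{0\le k\le K}T_k
\qquad\text{and}\qquad
\widetilde R_n\asymp\sum_{k=0}^KT_k .
$$

**Corollary 1.** *For every $\theta\in(0,1]$ there is $\varepsilon_\theta>0$ such that, in the setting of Theorem 2 and for $\varepsilon\le\varepsilon_\theta$, the sample complexity of the weak class is at least*
$$
\frac1{\varepsilon^{1-\theta}}\ \mathcal N_\Omega\!\left(\Big(\frac{1280\,\varepsilon}{\theta L\ln(1/\varepsilon)}\Big)^{1/\beta}\right).
$$

**Remark 1 (Uniform convergence).** The right side of (1) was proved as a uniform convergence bound, and Corollary 1 limits such bounds too. Indeed, HKK (Appendix A) construct from the labeled sample an interpolant whose slope nowhere exceeds that of the target. It belongs to the weak class and has no empirical error. Uniform convergence at accuracy $\varepsilon$ and confidence $1-\varepsilon$ therefore gives a learner of risk at most $2\varepsilon$.

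To prove Theorem 2, we use a sequence of packings. From one to the next the mass doubles and the permitted slope halves. The strong average adds up the costs of these levels, whereas the weak average lets each use the whole budget. The difficulty is that slopes are not local: a large oscillation on a light level raises the slope on any heavy level nearby. Convexity lets us move the packings into well-separated parallel slabs while losing only a constant factor in their spacing. The details are in Section 8.4.

A similar construction applies to bracketing.

**Theorem 3.** *Suppose $\Omega$ is convex, $Le_0\ge1$, and $\varepsilon$ is smaller than a universal constant. Then there is a measure $\mu$ with*
$$
\ln\mathcal N_{[\,]}\big(\widetilde{\mathcal H}_L(\mu),L_1(\mu),\varepsilon\big)\ \ge\ \frac1{64}\,\mathcal N_\Omega\!\left(\Big(\frac{100\,\varepsilon}{L\ln(1/\varepsilon)}\Big)^{1/\beta}\right).
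$$

**Remark 2 (Fixed dimension).** Theorem 1 of HKK bounds the same entropy by $\mathcal N_\Omega\big((\varepsilon/(128L\log(1/\varepsilon)))^{1/\beta}\big)\cdot O(\log(1/\varepsilon))$. By Theorem 3, deleting the logarithm from the radius makes this false on every ball of dimension $d>\beta$.

## 5 Covering numbers do not suffice

One might now hope to raise the left side of (1) for the weak class in all spaces. This is impossible, however fast the covering numbers grow.

**Theorem 4.** *For every infinite compact metric space $\Omega$ there is a compact metric space $\Omega'$ such that:*

- *$\mathcal N_{\Omega'}(t)=\mathcal N_\Omega(t)$ for all $t>0$.*
- *On $\Omega'$ we have $\widetilde R_n\asymp\overline R_n\asymp M_n$, for all $n,\beta,L$ with $Le_0\ge1$.*

For convex $\Omega$ we obtain two spaces with the same covering numbers whose weak risks are of orders $\Sigma_n$ and $M_n$. The space $\Omega'$ is a convergent sequence. Most points of any fine packing lie near its limit, so different slope levels cannot be kept apart.

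## 6 Sharp constants

In high dimension, even a constant in the radius changes the sample size exponentially. We identify the correct constant using the *midrange rule* of radius $t$. At a point $x$, it averages the smallest and largest labels observed within $\rho$-distance $t$ of $x$, and predicts $1/2$ if there are none.

**Theorem 5.** *(a) In every space, if $\alpha:=Lt^\beta\le1$, then the midrange rule gives*
$$
\overline R_n\le\frac\alpha2+\frac{2\mathcal P_\Omega(t)}{n},\qquad
\widetilde R_n\le\frac\alpha2\ln\frac e\alpha+\frac{2\mathcal P_\Omega(t)}{n}.
$$
*(b) Let $\Omega=[0,1]^d$ with the $\ell_\infty$ metric. Fix $\beta$, $L\ge1$ and a positive integer $q$ with $\alpha:=Lq^{-\beta}\le1$. Let $d\to\infty$ with $n/q^d\to\infty$ and $n/(q+1)^d\to0$. Then*
$$
\overline R_n\to\frac\alpha2,\qquad \widetilde R_n\to\frac\alpha2\ln\frac e\alpha .
$$
*The minimax excess risks in agnostic regression, with labels in $[0,1]$ and absolute loss, have the same limits.*

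**Remark 3 (The critical scale).** For accuracy $\varepsilon$, the critical packing distance $t$ thus satisfies
$$
t^\beta=\frac{2\varepsilon}{L}\quad\text{(strong)},\qquad
t^\beta=\frac{(2+o(1))\,\varepsilon}{L\ln(1/\varepsilon)}\quad\text{(weak, as }\varepsilon\to0).
$$
The lower bound $\alpha/2$ is proved with functions that are $L$-Hölder everywhere. In this regime, replacing the worst-case slope by its strong average does not even change the leading constant.

## 7 Illustrative examples

We first revisit the finite-dimensional rate of HKK. Recall that $\asymp$ hides no dependence on $d,\beta,L$ or $n$.

**Claim 6.** *Let $\Omega$ be the unit ball of a $d$-dimensional normed space, $L\ge1$ and $n\ge L^{d/\beta}$. With $r:=L^{d/(d+\beta)}n^{-\beta/(d+\beta)}$,*
$$
\overline R_n\asymp r,\qquad \widetilde R_n\asymp r\cdot\min\Big\{\frac d\beta,\ \ln\frac er\Big\}.
$$

In infinite dimension the separation in sample size can be superpolynomial.

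**Claim 7.** *Let $\Omega$ be the set of $1$-Lipschitz functions $[0,1]\to[-1,1]$ with the supremum metric, and let $\beta=L=1$. For large $n$,*
$$
\overline R_n\asymp\frac1{\ln n},\qquad \widetilde R_n\asymp\frac{\ln\ln n}{\ln n}.
$$
*The strong and weak sample complexities are therefore $e^{\Theta(1/\varepsilon)}$ and $e^{\Theta(\ln(1/\varepsilon)/\varepsilon)}$. On the corresponding space $\Omega'$ of Theorem 4, both are $e^{\Theta(1/\varepsilon)}$.*

In particular, suppose $\log(1/\varepsilon)$ on the right of (1) is replaced by any function that is $o(\log(1/\varepsilon))$. Then no polynomial in the resulting expression bounds the sample complexity of the weak class.

## 8 Proofs

Distances refer to $\rho_\beta$ unless stated otherwise.

### 8.1 A family of hard targets

All our lower bounds use the following lemma.

**Lemma 1.** *Let $x_1,\dots,x_m\in\Omega$, not necessarily distinct, have weights $p_i\ge0$ summing to one, heights $h_i\in[0,1]$, and budgets $\lambda_i>0$. Suppose that*
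$$
\max\{h_i,h_j\}\le\min\{\lambda_i,\lambda_j\}\,\rho_\beta(x_i,x_j)\qquad\text{for all }i\ne j. \tag{3}
$$
*Let $\mu=\sum_ip_i\delta_{x_i}$. For each $\sigma\in\{0,1\}^m$ there is $f_\sigma:\Omega\to[0,1]$ with $f_\sigma(x_i)=\sigma_ih_i$ and $\Lambda_{f_\sigma}(x_i)\le\lambda_i$ for all $i$. Every learner has risk at least*
$$
\frac12\sum_ip_i(1-p_i)^nh_i
$$
*on some $f_\sigma$. All $f_\sigma$ lie in $\overline{\mathcal H}_L(\mu)$ if $\sum_ip_i\lambda_i\le L$. All lie in $\widetilde{\mathcal H}_L(\mu)$ if*
$$
\sum_{j:\ \lambda_j\ge\lambda_i}p_j\le\frac L{\lambda_i}\qquad\text{for all }i. \tag{4}
$$

*Proof.* Put $y_i=\sigma_ih_i$ and $f_\sigma(x)=\max_i\big(y_i-\lambda_i\rho_\beta(x,x_i)\big)_+$. By (3) and the triangle inequality,
$$
y_i-y_j\le\lambda_i\rho_\beta(x,x_i)+\lambda_j\rho_\beta(x,x_j)\qquad\text{for all }i,j,x.
$$
Hence $f_\sigma(x)\le y_j+\lambda_j\rho_\beta(x,x_j)$. By definition also $f_\sigma(x)\ge y_j-\lambda_j\rho_\beta(x,x_j)$. These inequalities give the claimed values and slopes, and the membership statements follow.

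Now draw $\sigma$ uniformly. If $h_i>0$, then (3) shows that $x_i$ is not repeated, so it is missing from the sample with probability $(1-p_i)^n$. On that event $\sigma_i$ is independent of the data, and the expected error at $x_i$ is at least $h_i/2$. ∎

### 8.2 Proof of Theorem 1

**Lower bound.** Given $x_1,\dots,x_n$, apply Lemma 1 with $p_i=1/n$, $\lambda_i=Ln/i$ and $h_i=nb_i$. Condition (3) follows from the definition of $b_i$, and (4) holds with equality. Since $(1-1/n)^n\ge1/4$, the risk is at least $\frac18\sum_ib_i$.

**Upper bound.** Fix $\mu$ and $f\in\widetilde{\mathcal H}_L(\mu)$, and draw $X_1,\dots,X_n$. Let $E_i$ be the maximum of $|f(X_i)-f(X_l)|$ over the indices $l\ne i$ that minimize $\rho(X_i,X_l)$. By symmetry, the nearest-neighbor rule trained on $n-1$ points has risk at most $\mathbb E\,\frac1n\sum_iE_i$.

This sum is invariant under permutations. Reorder the points so that the slopes $\Lambda_i:=\Lambda_f(X_i)$, which are almost surely finite, are nonincreasing.

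Let $l$ attain $E_i$, and let $j\ne i$ be arbitrary. Since $\rho_\beta(X_i,X_l)\le\rho_\beta(X_i,X_j)$, we have $E_i\le\Lambda_i\rho_\beta(X_i,X_j)$. Comparing both values with $f(X_j)$ also gives
$$
E_i\le\Lambda_j\big(\rho_\beta(X_j,X_i)+\rho_\beta(X_j,X_l)\big)\le3\Lambda_j\,\rho_\beta(X_i,X_j).
$$
Thus $E_i\le3\Lambda_{\max\{i,j\}}\,\rho_\beta(X_i,X_j)$. Define
$$
W:=\max\Big\{2e,\ \max_{2\le j\le n}\frac{j\Lambda_j}{Ln}\Big\}.
$$
The largest slope $\Lambda_1$, which may have infinite mean, is not needed because $\max\{i,j\}\ge2$. Using also $E_i\le1$, we get $E_i/n\le3Wb_i$, where the $b_i$ are those of the reordered sample. Hence $\frac1n\sum_iE_i\le3W\Phi_n$.

If $\Lambda_j>tLn/j$, then some $j$ of the original points fall in a fixed set of measure at most $j/(tn)$. For $t\ge2e$, a union bound gives
$$
\Pr[W>t]\le\sum_{j=2}^n\binom nj\Big(\frac j{tn}\Big)^j\le\sum_{j\ge2}\Big(\frac et\Big)^j\le\frac{2e^2}{t^2}.
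$$
Therefore $\mathbb EW\le2e+e$, and the risk is at most $9e\,\Phi_n\le25\,\Phi_n$. ∎

### 8.3 Proof of Proposition 1

Let $k_0$ be the least $k$ with $Le_k\le2^k/n$. Since $Le_0\ge1$, we have $k_0\ge1$ and $T_0=1/n$. Moreover, $T_k=2^k/n$ for $k<k_0$, and $T_k=Le_k$ for $k\ge k_0$.

If $k_0>K$, then $M_n>1/2$. Otherwise, the terms $T_{k_0}$ and $T_{k_0-1}$ give
$$
Le_{k_0}\le M_n,\qquad 2^{k_0}/n\le2M_n. \tag{5}
$$
For a sequence of $n$ points, let $\nu_i$ be the distance from the $i$-th point to its nearest neighbor in the sequence. By (E1), at most $2^k$ indices have $\nu_i>2e_k$.

**Strong upper bound.** We may assume (5), since otherwise the claim is trivial. The nearest-neighbor error at $X_n$, after training on the other points, is at most $2e_{k_0}\Lambda_f(X_n)+\mathbf 1[\nu_n>2e_{k_0}]$. By symmetry, its mean is at most $2Le_{k_0}+2^{k_0}/n\le4M_n$.

**Strong lower bound.** Fix $k\le K$ with $e_k>0$. By (E2), take more than $2^k$ points that are pairwise more than $e_k/2$ apart. Choose two points of $\Omega$ at distance at least $\Delta/2$. One of them, say $o$, is at distance at least $\Delta/4$ from $\lceil2^{k-1}\rceil$ of the packing points.

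Give each of those points weight $1/n$, height $h:=nT_k/2^{k+3}\le1/8$, and budget $4h/e_k$. Give $o$ the remaining weight, height $0$ and budget $4h/\Delta$. Since $e_k\le\Delta$, condition (3) holds. Also
$$
\sum_ip_i\lambda_i\le\frac{T_k}{2e_k}+\frac1{2\Delta}\le L .
$$
Lemma 1 gives $\overline R_n\ge\frac18\cdot\frac{2^{k-1}}n\cdot h=T_k/128$.

**Weak upper bound.** In any sequence, $b_i\le\min\{1/n,L\nu_i/i\}$. At most $2^{k+1}$ indices satisfy $i\le2^k$ or $\nu_i>2e_k$, and all others have $b_i\le2T_k/2^k$.

Sort the $b_i$ in decreasing order. Those with rank in $(2^{k+1},2^{k+2}]$ sum to at most $4T_k$, and the first two sum to at most $2T_0$. Hence $\Phi_n\le6\Sigma_n$, and Theorem 1 completes the proof. ∎

### 8.4 Proof of Theorem 2 and Corollary 1

Rescale the norm so that $\Omega$ has diameter $1$, and replace $L$ by $L\Delta$. The function classes and the products $Le_k$ do not change. We now have $L\ge1$ and $\rho_\beta\ge\rho$.

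**Lemma 2.** *There are $o\in\Omega$ and $\varphi:\Omega\to\mathbb R$, with $\varphi(o)=0$ and $|\varphi(x)-\varphi(y)|\le\rho_\beta(x,y)$, that have the following property. Let $P\subset\Omega$ be a finite set with pairwise distances at least $s$, and let $I\subset[0,1/8]$ be a closed interval of length $w>0$. Then $\varphi^{-1}(I)$ contains at least $2w|P|$ points with pairwise distances at least $s/4$.*

*Proof.* Choose $u,v\in\Omega$ with $\|u-v\|=3/4$. By the Hahn–Banach theorem there is an affine $\varphi$, $1$-Lipschitz in the norm, with $\varphi(u)=-1/4$ and $\varphi(v)=1/2$. Convexity and the diameter bound give
$$
[-1/4,1/2]\subset\varphi(\Omega)\subset[-1/2,3/4].
$$
In particular, $o$ exists.

Write $I=[c,c+w]$. The set $\varphi(P)$ is covered by $\lceil1/(4w)\rceil\le1/(2w)$ intervals of length $4w$. So some $Q\subset P$ with $|Q|\ge2w|P|$ satisfies $\varphi(Q)\subset[a,a+4w]$, where $a=\min\varphi(Q)$.

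Since $(4c-a)/3\in[-1/4,1/3]$, there is $y\in\Omega$ with $\varphi(y)=(4c-a)/3$. The map $x\mapsto x/4+3y/4$ sends $Q$ into $\Omega\cap\varphi^{-1}(I)$, and multiplies distances by $4^{-\beta}\ge1/4$. ∎

**Proof of Theorem 2.** Let $k_0$ be as in Section 8.3. The terms of $\Sigma_n$ with $k<k_0$ form a geometric sequence, so those with $k<k_0+4$ sum to at most $6M_n$. By Proposition 1, this is at most $768\widetilde R_n$. It therefore suffices to assume $k_0\le K$ and prove
$$
\sum_{k=k_0+4}^KLe_k\le512\,\widetilde R_n. \tag{6}
$$

For $j=0,\dots,K-k_0$, put
$$
I_j:=[3\cdot2^{-j-5},\ 4\cdot2^{-j-5}],\qquad s_j:=e_{k_0+2j+4}.
$$
Each $s_j$ is positive because $\Omega$ is infinite. By (E2) and Lemma 2, there is a set $P_j\subset\varphi^{-1}(I_j)$ of $2^{k_0+j}$ points with pairwise distances at least $s_j/8$. Give each point of $P_j$
$$
\text{weight }\frac1{2n},\qquad\text{budget }\lambda_j:=\frac{Ln}{2^{k_0+j}},\qquad\text{height }h_j:=\frac{\lambda_js_j}{32}.
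$$
These weights sum to less than $2^K/n\le1$. Give $o$ the remaining weight, budget $L$ and height $0$.

We first check (3). Within $P_j$ it follows from the choice of $h_j$. Between levels, $Ls_j\le Le_{k_0}\le2^{k_0}/n$ gives
$$
h_j\le2^{-j-5}.
$$
The values of $\varphi$ show that $P_j$ is at distance at least $2^{-j-5}$ from $o$ and from every $P_{j'}$ with $j'>j$. All budgets are at least $L\ge1$, so (3) holds for these pairs too.

Condition (4) is trivial for a budget equal to $L$. For the other budgets it holds because $P_0\cup\dots\cup P_j$ has weight less than $2^{k_0+j}/n=L/\lambda_j$.

Since $(1-\frac1{2n})^n\ge\frac12$, Lemma 1 gives
$$
\widetilde R_n\ge\frac14\sum_{j=0}^{K-k_0}\frac{2^{k_0+j}}{2n}\,h_j=\frac1{256}\sum_{j=0}^{K-k_0}Le_{k_0+2j+4}.
$$
The $e_k$ are nonincreasing, so this implies (6). ∎

**Proof of Corollary 1.** Suppose $\widetilde R_n\le\varepsilon$, and write $\eta=1280\varepsilon$. Then $1/n=T_0\le\Sigma_n\le\eta$.

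Consider the integers $k$ with $\eta<2^k/n\le\varepsilon^{1-\theta}$. They lie in $[0,K]$, and each has $T_k=Le_k$ because $T_k\le\eta$. Their number is at least $\lfloor\log_2(\varepsilon^{-\theta}/1280)\rfloor$, which exceeds $\theta\ln(1/\varepsilon)$ for small $\varepsilon$.

The largest such $k$ therefore satisfies $Le_k<\eta/(\theta\ln(1/\varepsilon))$. Hence the covering number in the statement is at most $2^k\le n\varepsilon^{1-\theta}$. ∎

### 8.5 Proof of Theorem 3

Normalize as in Section 8.4, and put
$$
\alpha:=\frac{100\varepsilon}{\ln(1/\varepsilon)},\qquad
N:=\mathcal N_\Omega\big((\alpha/L)^{1/\beta}\big),\qquad
J:=\Big\lfloor\tfrac12\log_2\tfrac1\alpha\Big\rfloor,\qquad
w:=\frac1{16J}.
$$
For small $\varepsilon$ we have $J\ge\frac12\ln(1/\varepsilon)$.

By (E2) and Lemma 2, for each $j=1,\dots,J$ the slab $\varphi^{-1}([(2j-1)w,2jw])$ contains $m:=\lceil N/(8J)\rceil$ points with pairwise distances at least $\alpha/(4L)$. Give each of them weight $2^{-j}/m$, budget $2^{j-1}L$ and height $2^{j-3}\alpha$. Give $o$ the remaining weight, budget $L$ and height $0$.

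Condition (3) is immediate within a slab. Different slabs are at distance at least $w$ from each other and from $o$, and all heights are at most
$$
2^{J-3}\alpha\le2^{-J-3}\le w .
$$
So (3) holds for all pairs. Condition (4) holds because slabs $j,\dots,J$ have total weight at most $2^{1-j}$. Thus every $f_\sigma$ belongs to $\widetilde{\mathcal H}_L(\mu)$.

For each of the $Jm$ points other than $o$, weight times height equals $\alpha/(8m)$. By Hoeffding's inequality, a Hamming ball of radius $Jm/4$ occupies at most an $e^{-Jm/8}$ fraction of $\{0,1\}^{Jm}$. A greedy choice therefore gives at least $e^{Jm/8}\ge e^{N/64}$ functions with pairwise $L_1(\mu)$ distances at least
$$
\frac\alpha{8m}\cdot\frac{Jm}4=\frac{\alpha J}{32}>\varepsilon .
$$
No $\varepsilon$-bracket contains two of them. ∎

### 8.6 Proof of Theorem 4

Let $t_m:=\min\{t:\mathcal N_\Omega(t)\le m\}$. Since $\Omega$ is compact and infinite, the minimum exists, is positive, and tends to $t_\infty:=0$. Define
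$$
\Omega':=\{1,2,\dots\}\cup\{\infty\},\qquad\rho'(x,y):=\max\{t_x,t_y\}\quad(x\ne y).
$$
This is a compact ultrametric space.

Given $t>0$, let $m=\mathcal N_\Omega(t)$, which is the least index with $t_m\le t$. Each of the points $1,\dots,m-1$ is farther than $t$ from all other points, and the remaining points fit in one ball of radius $t$. Hence $\mathcal N_{\Omega'}(t)=m$.

By Theorem 1 and Proposition 1, it remains to show $\Phi_n\le3M_n$ on $\Omega'$. Since $\Phi_n\le1$, we may assume (5). Fix $x_1,\dots,x_n\in\Omega'$. A repeated point has $b_i=0$, so the indices with $x_i<2^{k_0}$ contribute at most $(2^{k_0}-1)/n$.

The other points are within distance $e_{k_0}$ of one another. If there are any, let $j$ be the largest of their indices. Then $b_j\le1/n$, and each of the at most $j-1$ others has $b_i\le Le_{k_0}/j$. Altogether,
$$
\sum_ib_i\le\frac{2^{k_0}}n+Le_{k_0}\le3M_n .\qquad∎
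$$

### 8.7 Proof of Theorem 5

In this subsection distances refer to $\rho$.

**Part (a).** Draw $n+1$ points. Call an index a *peak* if its label is strictly larger than that of every other index within distance $t$. Define a *pit* in the same way, with smaller in place of larger. Isolated points are both.

Two peaks must be more than $t$ apart, and so must two pits. By symmetry, the test point $X$ is a peak or a pit with probability at most $2\mathcal P_\Omega(t)/(n+1)$.

Otherwise, the smallest and largest nearby labels $a,b$ satisfy $a\le f(X)\le b$, and so
$$
\Big|f(X)-\frac{a+b}2\Big|\le\frac12\max\{b-f(X),\,f(X)-a\}\le\frac12\min\{1,\,t^\beta\Lambda_f(X)\}. \tag{7}
$$
For the strong class, the right side has mean at most $\alpha/2$. For the weak class, its mean is at most
$$
\frac12\int_0^1\min\{1,\alpha/u\}\,du=\frac\alpha2\ln\frac e\alpha .
$$

**Part (b).** The cube splits into $q^d$ cells of diameter $1/q$. Thus $\mathcal P_\Omega(1/q)\le q^d$, and part (a) gives the upper bounds.

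Let $G=\{0,1/q,\dots,1\}$. For the strong lower bound, apply Lemma 1 to $G^d$ with uniform weights, heights $\alpha$ and budgets $L$. Since $n/(q+1)^d\to0$, the resulting bound tends to $\alpha/2$.

For the weak lower bound, fix a positive integer $c$, put $J=2^c$, and give uniform weights to $\{0,1\}^c\times G^{d-c}$. The first $c$ coordinates split this set into $J$ equal levels at distance $1$ from one another. Give level $j$ the budget $LJ/j\ge1$ and the height $\min\{1,\alpha J/j\}$. Conditions (3) and (4) hold, and each weight is $o(1/n)$. Therefore
$$
\liminf_{d\to\infty}\widetilde R_n\ge\frac1{2J}\sum_{j=1}^J\min\Big\{1,\frac{\alpha J}j\Big\}.
$$
As $c\to\infty$, this Riemann sum tends to $\frac\alpha2\ln\frac e\alpha$.

Both lower bounds also hold in the agnostic setting, which contains the realizable one. For the agnostic upper bounds, minimize the empirical risk over $[0,1]$-valued functions that are constant on each of the $q^d$ cells. By Cauchy–Schwarz, this class has Rademacher complexity at most $\sqrt{q^d/n}$. By symmetrization and contraction, the expected excess risk relative to it tends to zero.

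Finally, replace any comparator $f$ on each cell by the midpoint of its infimum and supremum there. Inequality (7), with $t=1/q$, shows that this raises its risk by at most the claimed limit. ∎

### 8.8 Proofs from Section 7

Both domains are convex with $e_0=1$, so Theorem 2 applies.

**Proof of Claim 6.** Put $D=d/\beta\ge1$. The volume bounds $t^{-d}\le\mathcal N_\Omega(t)\le(3/t)^d$, valid for $t\le1$, give $2^{-k/D}\le e_k\le3\cdot2^{-k/D}$. Writing $u=2^k/n$, we obtain
$$
T_k\asymp\min\{u,\ r(r/u)^{1/D}\}.
$$
Since $1/n\le r\le1$, some $k_*\in[0,K]$ satisfies $r/2<2^{k_*}/n\le r$. Then $T_{k_*+j}\asymp r2^j$ for $j\le0$, and $T_{k_*+j}\asymp r2^{-j/D}$ for $j\ge0$. Also $K-k_*+1\asymp\ln(e/r)$. Hence $M_n\asymp r$ and $\Sigma_n\asymp r\min\{D,\ln(e/r)\}$. ∎

**Proof of Claim 7.** For this space, $\ln\mathcal N_\Omega(t)\asymp1/t$ for small $t$ (Kolmogorov and Tikhomirov, 1961). Thus $e_k\asymp1/(k+1)$.

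For $0\le j\le K/2$ we have $T_{K-j}\asymp\min\{2^{-j},1/K\}$, and the remaining terms sum to $O(2^{-K/2})$. Hence $M_n\asymp1/K$ and $\Sigma_n\asymp(\ln K)/K$. Inverting these rates gives the sample complexities, and Theorem 4 gives the statement about $\Omega'$. ∎

## 9 Discussion

For the strong average, the lower bound of HKK gives the right answer in every space. For the weak average, each of their two radii is right in some spaces. Telling those spaces apart requires more than covering numbers, and $\Phi_n$ supplies the missing information.

The logarithm is specific to the tail $L/t$. Under the condition $\mu(\Lambda_f\ge t)\le(L/t)^p$ with $p\ne1$, the right side of (7) has mean $O_p(\alpha^{\min\{1,p\}})$. Only at $p=1$ do all dyadic slope levels contribute equally.

Some questions remain. Our results concern expected risk, and we have not determined the optimal dependence on the confidence. In the agnostic setting our lower bounds remain valid, but we match them only in the regime of Theorem 5. Finally, Theorem 3 settles the radius in the bracketing bound, but not the logarithmic factor that multiplies the covering number.
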